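# The random coefficients binary choice model under misspecification: ill-posedness, minimax estimation and testing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of the density of the random coefficients in the binary choice model when the model is only approximately true: the choice probabilities lie within $\varepsilon$, in $\mathrm L^t$, of those it predicts. The case $t=\infty$ covers covariate-dependent misclassification, and $t=1$ covers outliers. We assume that the design density on the half-sphere is known and bounded above and below. We determine the minimax rate in $(n,\varepsilon)$ for all $t$, all $\mathrm L^p$ losses and all large enough balls of $B^s_{r,q}(\mathbb S^{d-1})$ with $s>(d-1)/r$. The bounds match up to constants, except on the boundaries between zones, where they match up to a logarithm.

When $d\ge3$ and $t\ne2$, a third zone appears beside the dense and sparse ones. Its least favorable perturbations concentrate on great subspheres or on curves. A needlet estimator with rank-dependent thresholds attains these bounds, using $t$ and $\varepsilon$ but not the smoothness. The proof gives the sharp Bernstein inequalities for the inverse hemispherical transform, and shows that the one used in earlier work fails for $p\neq2$ and $d\ge3$. We also find, up to a logarithm, the $\mathrm L^2$ separation rate for testing the model against Sobolev alternatives.

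**Key Words:** Discrete choice, random coefficients, inverse problems, misclassification, robustness, minimax rates, needlets, specification tests.

**AMS Subject Classifications.** Primary 62G35; secondary 42C15, 44A12, 62C20, 62G10, 62P20.

## 1 Introduction

Random coefficients allow the agents in a discrete choice model to have different tastes. A nonparametric treatment of their distribution removes one source of specification error, but others remain. Choices are misreported [15], some records are corrupted [17], and regressors are seldom exactly independent of tastes. Recovering the distribution of tastes is an ill-posed problem, so it amplifies these errors. One would like to know by how much, how to limit the damage, and which errors can be detected.

In the binary choice model, the regressors $X$ and the unobserved coefficients $\beta$ are independent unit vectors of $\mathbb R^d$, $d\ge2$, and $Y=\operatorname{sign}\langle X,\beta\rangle$. Because of the intercept, $X$ lies in $H^+=\{x\in\mathbb S^{d-1}:x_1\ge0\}$. If $\beta$ has density $f$ with respect to the surface measure $\sigma$, then $R(x)=\mathbb E[Y|X=x]$ equals
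$$\mathcal Kf(x)=\int_{\mathbb S^{d-1}}\operatorname{sign}\langle x,b\rangle\,f(b)\,d\sigma(b).$$
On odd functions, $\mathcal K$ is twice the hemispherical transform. In this paper we only assume
$$\|R-\mathcal Kf\|_t\le\varepsilon. \tag{1}$$
If responses are flipped with an unknown, covariate-dependent probability at most $\varepsilon/2$, then (1) holds with $t=\infty$. The same is true if the law of $\beta$ given $X=x$ is always within $\varepsilon/2$ of $f$ in total variation. A small overall share of wrong responses, possibly concentrated on a few values of $X$, corresponds to $t=1$.

For the exact model, identification is studied in [11, 12, 18], maximum likelihood in [14, 18], and projection estimators in [12]. Gautier and Le Pennec [13] prove minimax lower bounds over Besov balls and attain them, up to logarithms, by needlet thresholding. Their rates have a dense zone and a sparse zone. Both are governed by the degree of ill-posedness $d/2$, which is the rate of decay of the eigenvalues of $\mathcal K$. Deterministic errors, such as those caused by estimating the design density, are handled with a Bernstein inequality which has the exponent $d/2$ in every $\mathrm L^p$ ([13, Proposition 4], quoted there from [12]). We shall see that this inequality is false when $d\geq3$ and $p\ne2$.

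Minimax rates under contamination are known for direct problems, including density estimation over Hölder and Besov classes [7, 23, 28]. Upper bounds for inverse problems with impulsive noise are given in [16]. On the analytic side, operators like $\mathcal K$ are known to lose derivatives outside $\mathrm L^2$ [25, 26]. The sharp comparison of sliced and ordinary Wasserstein distances in [6] is a related stability result, for an $\mathrm L^1$ error on half-space probabilities. These works do not give the minimax risk under (1).

Our main result determines this risk (Theorems 3 and 6), for a known design density bounded above and below. For a Hölder ball of order $s$ and the $\mathrm L^p$ loss, misspecification adds the following terms to the usual rate, with a possible logarithm at one value of $p$:
$$\varepsilon^{\frac{s}{s+d/2}}+\varepsilon^{\frac{s+(d-2)/p}{s+d-1}}\quad\text{(misclassification)},\qquad \varepsilon^{\frac{s}{s+d-1}}+\varepsilon^{\frac{s+1/p}{s+d}}\quad\text{(outliers)}. \tag{2}$$
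Only the first of these four terms is the one suggested by the eigenvalues. The others reflect how hemispheres cut the sphere. For instance, wrong responses near a point $x$ are attributed to all the agents who are nearly indifferent at $x$. They therefore distort the density along the whole great subsphere $x^\perp$.

We then ask at what rate the model can be refuted when the distribution of $\beta$ is unrestricted (Theorem 9). Tests of related random utility and random coefficients models are developed in [4, 21]. The separation rate has three regimes. In the middle one, its exponent does not depend on the smoothness of the alternative.

## 2 Preliminaries

We set $m=d-1$. We write $x\lesssim y$ when $x\le Cy$ for a constant that does not depend on $n$, $\varepsilon$ or the scale under consideration. We write $x\simeq y$ when also $y\lesssim x$, and $x\wedge y$ for the minimum. The odd part of $g$ is $g^-(b)=(g(b)-g(-b))/2$.

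### 2.1 Needlets and Besov spaces

The facts in this section can be found in [8, 13, 24]. Let $L_k(x,y)$ be the kernel of the projection $L_k$ on the spherical harmonics of degree $k$. For $j\ge1$ the needlets are
$$\psi_{j,\xi}=\omega_{j,\xi}\sum_k\eta(k/2^{j-1})L_k(\xi,\cdot),\qquad \xi\in\Xi_j.$$
Here $\eta$ is smooth and supported in $[1/2,2]$, and $\omega_{j,\xi}\simeq2^{-jm/2}$. The set $\Xi_j$ has $N_j\simeq2^{jm}$ points, at mutual distances $\gtrsim2^{-j}$. Together with a constant function at level $0$, the needlets form a tight frame.

We use the normalizations
$$\theta_j(g)=\big(2^{jm/2}\langle g,\psi_{j,\xi}\rangle\big)_{\xi\in\Xi_j},\qquad |v|_p=\Big(N_j^{-1}\sum_\xi|v_\xi|^p\Big)^{1/p}.$$
For $1\le p\le\infty$,
$$|\theta_j(g)|_p\lesssim\|g\|_p,\qquad\Big\|2^{-jm/2}\sum_\xi v_\xi\psi_{j,\xi}\Big\|_p\lesssim|v|_p. \tag{3}$$

For $s>0$ and $1\le r,q\le\infty$, the norm of $B^s_{r,q}$ is the $\ell^q$ norm of $(2^{js}|\theta_j(g)|_r)_j$. It is equivalent to the norm defined by best polynomial approximation, so $g\mapsto g^-$ is bounded. The Sobolev norm is given by $\|g\|_{\mathrm H^\alpha}^2=\sum_k(1+k)^{2\alpha}\|L_kg\|_2^2$. Let $\Delta$ be the Laplace–Beltrami operator. For $0<h\le1$, Jackson's inequality gives
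$$\|\Delta^lg\|_r\le C_lVh^{-2l}\ \text{ for all }l\ge0\quad\Longrightarrow\quad\|g\|_{B^s_{r,q}}\lesssim Vh^{-s}. \tag{4}$$

For $v\in\mathbb R^N$, let $v^{**}(k)$ be the average of the $k$ largest numbers $|v_\xi|$. For each $k$ this is a norm, and by Hölder's inequality
$$v^{**}(k)\le(N/k)^{1/u}|v|_u,\qquad1\le u\le\infty. \tag{5}$$

### 2.2 The hemispherical transform

The operator $\mathcal K$ is self-adjoint and vanishes on even functions. On harmonics of odd degree $k$ it has the eigenvalue [25]
$$\lambda_k=c_d(-1)^{(k-1)/2}\frac{\Gamma(k/2)}{\Gamma((k+d)/2)},\qquad|\lambda_k|\simeq k^{-d/2}.$$

We replace the single number $d/2$ by a function $\kappa_t(c)$, where $c$ stands for the codimension of the set on which a perturbation of $f$ is concentrated. Let $\mathcal C_t=\{0,c_t,m\}$, and define $\kappa_t$ on $\mathcal C_t$ by the following table.

| | $c_t$ | $\kappa_t(0)$ | $\kappa_t(c_t)$ | $\kappa_t(m)$ |
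|---|---|---|---|---|
| $1\le t\le2$ | $1$ | $1+(d-2)/t$ | $1+(d-1)/t$ | $d-1+1/t$ |
| $2<t\le\infty$ | $d-2$ | $d/2$ | $d-1$ | $d-1+1/t$ |

We extend $\kappa_t$ to $[0,m]$ by linear interpolation. Equivalently, $\kappa_t(c)=\min_{i=1,2}(A_i+c/u_i)$, where
$$(A_1,u_1;A_2,u_2)=\begin{cases}\big(1+\frac{d-2}t,\ t;\ \frac dt,\ \frac t{t-1}\big)&\text{if }t\le2,\\[2pt] \big(\frac d2,\ 2;\ d-1-\frac{d-2}t,\ t\big)&\text{if }t>2.\end{cases}$$
The two lines meet at $c_t$.

**Theorem 1** *Let $1\le t,p\le\infty$ and $\Lambda\ge1$. With the supremum taken over the nonzero odd spherical polynomials of degree at most $\Lambda$,*
$$\sup_P\frac{\|\mathcal K^{-1}P\|_p}{\|P\|_t}\simeq\Lambda^{\nu(t,p)},\qquad\nu(t,p)=\max_{c\in\mathcal C_t}\Big(\kappa_t(c)-\frac cp\Big).$$

In particular $\nu(p,p)=d/2+(d-2)|1/p-1/2|$. This diagonal exponent is the one in the sharp Sobolev estimates of [25], which the journal version of [13] recalls. It contradicts Proposition 4 of [13] when $d\ge3$ and $p\ne2$. For a known design, [13] uses that proposition only with $p=2$ and to bound a single inverted needlet, and Lemma 10 below supplies the latter bound. The proof of the plug-in result [13, Theorem 10] uses it for general $p$. Section 4.4 gives a replacement.

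### 2.3 Identification and random design

Let $\mathcal F$ be the set of densities with $\|f\|_{B^s_{r,q}}\le M$ and $f(b)f(-b)=0$ for all $b$. The last condition holds when $f$ is supported in a hemisphere, and it gives $f=2(f^-)_+$. We always take $s>m/r$, so that $f$ is continuous.

**Assumption 2** *The density $f_X$ of $X$ is known, and is bounded above and away from zero on $H^+$.*

This assumption is maintained from now on. As discussed in [13], it requires heavy-tailed regressors in the original scale.

We extend $R$ to an odd function on the sphere. We denote by $\mathcal P_t(f,\varepsilon)$ the set of laws of $(X,Y)\in H^+\times\{\pm1\}$ with design density $f_X$ which satisfy (1). The data are $n\ge2$ independent pairs with such a law, and $0\le\varepsilon\le1$. The maximal risk of an estimator is
$$\mathcal R(\hat f)=\sup_{f\in\mathcal F}\ \sup_{\mathbb P\in\mathcal P_t(f,\varepsilon)}\mathbb E\|\hat f-f\|_p.$$

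## 3 Lower bound

Define
$$\rho_n=\max\Big\{n^{-\frac s{2s+2d-1}},\ \Big(\frac{\log n}n\Big)^{\frac{s-m/r+m/p}{2(s-m/r)+2d-1}}\Big\},$$
$$\mu_t(c)=\frac{s-c/r+c/p}{s-c/r+\kappa_t(c)},\qquad\mu=\min_{c\in\mathcal C_t}\mu_t(c).$$

**Theorem 3** *Let $1\le t,p,r,q\le\infty$ and $s>m/r$, and let $M$ be large enough. Then*
$$\inf_{\hat f}\mathcal R(\hat f)\gtrsim\rho_n+\varepsilon^\mu.$$
*The bound remains true if $f$ is known to be supported in a given hemisphere.*

The term $\rho_n$ is the rate of [13]. For the second term, the *dense*, *geometric* and *sparse* zones are those where the minimum is attained only at $0$, only at $c_t$ and only at $m$, respectively. When $d\ge3$ and $t\ne2$, the geometric zone is a new one. It contains, for example, all the cases $u_1<p=r<u_2$. Its least favorable perturbations lie near a great subsphere of codimension one if $t<2$, and near a curve if $t>2$.

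## 4 A needlet estimator with sorted thresholds

### 4.1 The thresholding scheme

Let $G_{j,\xi}=2^{jm/2}\mathcal K^{-1}\psi^-_{j,\xi}$ and
$$y_{j,\xi}=\frac2n\sum_{i=1}^n\frac{Y_iG_{j,\xi}(X_i)}{f_X(X_i)},\qquad\tau_j=\frac{2^{j(d-1/2)}}{\sqrt n}.$$
In the exact model, $y_j$ is an unbiased estimator of $\theta_j(f^-)$. Misspecification can cause a large bias on a few coordinates, or a smaller bias on many. We therefore let the threshold depend on the rank $k$. For a constant $\gamma\ge1$, set
$$W_j(k)=\gamma\tau_j\sqrt{\log(eN_j/k)}+\gamma\varepsilon\min_{i=1,2}2^{jA_i}(N_j/k)^{1/u_i},\qquad1\le k\le N_j. \tag{6}$$
The sequence $kW_j(k)$, extended by $0$ at $k=0$, is concave and nondecreasing. Its increments thus satisfy $w_1\ge\dots\ge w_{N_j}\ge0$. Define
$$\mathcal N_j=\{v:v^{**}(k)\le W_j(k)\text{ for all }k\},\qquad\hat\theta_j=y_j-\operatorname{Proj}_{\mathcal N_j}(y_j),$$
where the projection is Euclidean. This is the sorted $\ell^1$ thresholding rule of [3] with weights $w_k$. It is computed by sorting the $|y_{j,\xi}|$, subtracting the $w_k$, and taking the positive part of a decreasing isotonic regression. The first term of (6) is a threshold of the type studied in [1].

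Let $J$ be the largest integer with $\tau_J\le1$. Our estimator is
$$\hat f=2\Big(\sum_{j=1}^J2^{-jm/2}\sum_{\xi\in\Xi_j}\hat\theta_{j,\xi}\psi_{j,\xi}\Big)_+.$$

### 4.2 A general inequality

The next lemma plays the role of the shrinkage property of soft thresholding in [9]. It is a form of the extremal property of minimum norm points in submodular polyhedra [10].

**Lemma 4** *If $y_j-\theta\in\mathcal N_j$, then $\hat\theta_j^{**}\le\theta^{**}$ and $(\hat\theta_j-\theta)^{**}\le2(\theta^{**}\wedge W_j)$.*

**Theorem 5** *Let $\gamma$ be large enough, depending only on $d$, the frame and the bounds on $f_X$. Let $f$ be any density with $f(b)f(-b)=0$, and write $\theta_j=\theta_j(f^-)$. For every law in $\mathcal P_t(f,\varepsilon)$ and $1\le p\le\infty$,*
$$\mathbb E\|\hat f-f\|_p\lesssim\sum_{j=1}^J|\theta_j^{**}\wedge W_j|_p+\sum_{j>J}|\theta_j|_p+n^{-1/2}.$$

### 4.3 Adaptive estimation over Besov balls

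Let $\ell_n=\log n$ if $p<\infty$ and the two exponents in $\rho_n$ are equal, and $\ell_n=1$ otherwise. Let $\ell'_\varepsilon=\log(e/\varepsilon)$ if $\varepsilon>0$, $p<\infty$ and $\mu$ is attained at two distinct points of $\mathcal C_t$, and $\ell'_\varepsilon=1$ otherwise.

**Theorem 6** *Take $\gamma$ as in Theorem 5. For all $1\le p,r,q\le\infty$, $s>m/r$ and $M>0$, the estimator $\hat f$, which depends on none of these parameters, satisfies*
$$\mathcal R(\hat f)\lesssim\rho_n\ell_n+\varepsilon^\mu\ell'_\varepsilon.$$
*Hence, for $M$ large enough, the minimax risk is of order $\rho_n+\varepsilon^\mu$ off the boundaries between zones.*

The proofs also give a statement which does not involve the design. Two elements of $\mathcal F$ whose transforms are within $\varepsilon$ in $\mathrm L^t$ are within $C\varepsilon^\mu\ell'_\varepsilon$ in $\mathrm L^p$, and for large $M$ the order $\varepsilon^\mu$ is attained. This describes the largest possible diameter of the identified set under (1).

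### 4.4 Misclassification, outliers and plug-in

Consider two ways of corrupting a sample from the exact model.

(M) Each response is flipped independently, with a probability at most $\varepsilon$ which is an unknown function of $(X_i,Y_i)$.

(O) An adversary inspects the sample and replaces at most $\varepsilon n$ pairs by arbitrary points of $H^+\times\{\pm1\}$.

**Corollary 7** *Theorems 3 and 6 hold under (M) with $t=\infty$, and under (O) with $t=1$.*

For $r=\infty$ this gives (2). When $d\geq3$, the geometric zone is then $2+d/s<p<\infty$ under (M), and $1+(d-1)/s<p<\infty$ under (O). In sup-norm, misclassification leaves the rate unchanged if and only if
$$\varepsilon\lesssim(\log n/n)^{(s+d-1)/(2s+2d-1)}.$$
For large $d$ this tolerance is close to $n^{-1/2}$. The exponent $d/2$ would have suggested a tolerance close to $n^{-1/4}$.

Suppose next that $f_X$ is replaced in $y_j$ by an estimator $\hat f_X$, computed from another sample and bounded below by a fixed positive constant. Conditionally on that sample, $\mathbb Ey_{j,\xi}=\langle Rf_X/\hat f_X,G_{j,\xi}\rangle$, where the ratio is extended evenly. The noise bounds of Section 8.2 only change by constants. The bound of Theorem 6 therefore holds if $\varepsilon$ is replaced, both in (6) and in the conclusion, by an upper bound on $\varepsilon+\|f_X/\hat f_X-1\|_t$.

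## 5 The case where the size of the misspecification is unknown

### 5.1 Adaptation

One can adapt to the smoothness or to $\varepsilon$, but not freely to both. A similar obstruction is found in [23] for density estimation.

**Proposition 8** *(i) There is an estimator which depends on $(s,r,q,M,t)$ but not on $\varepsilon$, and which satisfies the bound of Theorem 6 for all $\varepsilon$ and $p$.*

*(ii) Let $M$ be large enough. Suppose that $\tilde f_n$ is consistent in $\mathrm L^p$ whenever the model is exact and $f$ is smooth and supported in a hemisphere. Then $\liminf_n\mathcal R(\tilde f_n)\ge c_0$ for every fixed $\varepsilon>0$, where $c_0>0$ does not depend on $\varepsilon$.*

### 5.2 Testing the model

Let $\mathcal M$ be the set of functions $\mathcal KQ=\int\operatorname{sign}\langle\cdot,b\rangle\,dQ(b)$, where $Q$ is any probability measure on the sphere. It is a compact convex subset of $\mathrm L^2$. We test
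$$H_0:R\in\mathcal M\qquad\text{against}\qquad H_1:\|R\|_{\mathrm H^\alpha}\le M,\quad\operatorname{dist}_{\mathrm L^2}(R,\mathcal M)\ge\rho.$$
Let $\rho_n^*$ be the infimum of the $\rho$ for which some test has maximal error probabilities that sum to at most $1/2$. Set
$$\pi_n=\begin{cases}n^{-2\alpha/(4\alpha+m)}&\text{if }0<\alpha\le d/4,\\ n^{-d/(4d-2)}&\text{if }d/4\le\alpha\le d/2,\\ n^{-\alpha/(2\alpha+m)}&\text{if }\alpha\ge d/2.\end{cases}$$

**Theorem 9** *For $M$ and $n$ large enough, $\pi_n/\log n\lesssim\rho_n^*\lesssim\pi_n$. If $\alpha\le d/4$, then $\rho^*_n\simeq\pi_n$.*

The first rate is that of testing a simple hypothesis [19]. The third is that of estimating $R$, as happens in tests of monotonicity [20]. The middle one is set by the metric entropy of $\mathcal M$. We do not determine the exact logarithmic factor when $\alpha>d/4$.

## 6 Proof of Theorem 1

### 6.1 The upper bound

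Write $T_j\mathcal E=(\langle\mathcal E,G_{j,\xi}\rangle)_{\xi\in\Xi_j}$.

**Lemma 10** *We have*
$$|G_{j,\xi}(x)|\lesssim2^{jd}\big(1+2^j|\langle x,\xi\rangle|\big)^{-2}, \tag{7}$$
$$|T_j\mathcal E|_{u_i}\lesssim2^{jA_i}\|\mathcal E\|_t,\qquad i=1,2. \tag{8}$$
*For $t=1$, (8) also holds for signed measures, with the total variation norm.*

**Proof.** The function $\ell(k)=c_d^{-2}\Gamma((k+d)/2)^2/\Gamma(k/2)^2$ equals $\lambda_k^{-2}$ at odd integers. It satisfies $|\ell^{(i)}(k)|\lesssim k^{d-i}$ for real $k\ge1/2$. The functions $u\mapsto2^{-jd}\ell(2^{j-1}u)\eta(u)$ are therefore supported in $[1/2,2]$, with derivatives bounded uniformly in $j$. The localization theorem for such multipliers [24, Theorem 2.2] shows that
$$\Phi=2^{jm/2}\omega_{j,\xi}\sum_k\ell(k)\eta(k/2^{j-1})L_k(\xi,\cdot)$$
satisfies $|\Phi(b)|\lesssim2^{j(d+m)}(1+2^j|b-\xi|)^{-m-2}$. Since $\mathcal K\Phi=G_{j,\xi}$ and $\int\Phi\,d\sigma=0$,
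$$G_{j,\xi}(x)=\int\big(\operatorname{sign}\langle x,b\rangle-\operatorname{sign}\langle x,\xi\rangle\big)\Phi(b)\,d\sigma(b).$$
The integrand vanishes when $|b-\xi|<|\langle x,\xi\rangle|$. This gives (7).

The band $\{|\langle x,\cdot\rangle|\le a\}$ has measure $\lesssim a$ and contains $\lesssim N_j(a+2^{-j})$ nodes. Hence (7) yields
$$|T_j\mathcal E|_\infty\lesssim2^{jd}\|\mathcal E\|_1,\qquad|T_j\mathcal E|_1\lesssim2^{jm}\|\mathcal E\|_1,\qquad|T_j\mathcal E|_\infty\lesssim2^{jm}\|\mathcal E\|_\infty.$$
The first two bounds apply equally to measures. From (3) and $|\lambda_k|\simeq k^{-d/2}$ we also have
$$|T_j\mathcal E|_2\lesssim2^{jd/2}\|\mathcal E\|_2. \tag{9}$$
For $t>2$, (9) gives the case $i=1$ of (8). The other three cases follow by Riesz–Thorin interpolation between (9) and each of the three preceding bounds. □

It follows that $|T_j\mathcal E|_p\lesssim2^{j\nu(t,p)}\|\mathcal E\|_t$. There are three cases.

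- If $p\le u_1$, monotonicity of the norms gives the exponent $A_1=\kappa_t(0)$.
- If $u_1\le p\le u_2$, Hölder's inequality gives $\kappa_t(c_t)-c_t/p$, because $A_i=\kappa_t(c_t)-c_t/u_i$.
- If $p\ge u_2$, the bound $|v|_p\le N_j^{1/u_2-1/p}|v|_{u_2}$ gives $\kappa_t(m)-m/p$.

Now $\theta_j(\mathcal K^{-1}P)=T_jP$, and this vanishes when $2^j>4\Lambda$. We sum over $j$ using (3) and $\nu(t,p)\ge1$.

### 6.2 Extremal perturbations

We parametrize the hemisphere $\{b_d>0\}$ by $b=(z,1)/\sqrt{1+|z|^2}$, $z\in\mathbb R^m$. Let $\Omega$ be the image of $[-1,1]^m$.

**Lemma 11** *For $c\in\mathcal C_t$ and small $h>0$, there is a smooth function $g_h$, supported in $\Omega$ and with integral zero, such that for all $1\le u\le\infty$ and $l\ge0$,*
$$\|g_h\|_u\simeq h^{c/u},\qquad\|\Delta^lg_h\|_u\le C_lh^{c/u-2l},\qquad\|\mathcal Kg_h\|_t\lesssim h^{\kappa_t(c)}.$$

**Proof.** We define $g_h$ by $g_h\,d\sigma=h\,\partial_1\Phi(z)\,dz$, where $\Phi$ is given in the table below. Here $z=(z_1,z')$, and $\chi$ denotes a fixed nonzero smooth function of the indicated variables, supported in the unit cube. When $m=1$, the factors in $z'$ are omitted.

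| | range of $t$ | $c$ | $\Phi(z)$ |
|---|---|---|---|
| (a) | all | $m$ | $\chi(z/h)$ |
| (b) | $t>2$ | $m-1$ | $\chi(z_1)\cos(z_1/h)\chi(z'/h)$ |
| (c) | $t>2$ | $0$ | $\chi(z)\cos(\lvert z\rvert^2/h)$ |
| (d) | $t\le2$ | $0$ | $\chi(z)\cos(z_1/h)$ |
| (e) | $t\le2$ | $1$ | $\chi^{(d)}(z_1/h)\chi(z')$ |

In each case, the derivatives of order $l$ of $h\partial_1\Phi$ are $O(h^{-l})$ and its support has measure $O(h^c)$. Moreover $|h\partial_1\Phi|\gtrsim1$ on a set of measure $\gtrsim h^c$. This proves the first two assertions.

Write $x=(\omega,-a)/\sqrt{1+a^2}$, with $\omega=(\omega_1,\omega')\in\mathbb S^{m-1}$ and $a\in\mathbb R$. Then $d\sigma(x)\le d\omega\,da$. Let $I\Phi(\omega,a)$ be the integral of $\Phi$ over the hyperplane $\{\omega\cdot z=a\}$. By the divergence theorem,
$$\mathcal Kg_h(x)=2h\int_{\omega\cdot z>a}\partial_1\Phi\,dz=-2h\,\omega_1\,I\Phi(\omega,a).$$
This vanishes unless $|a|\le\sqrt m$.

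(a) We have $|I\Phi|\lesssim h^{m-1}$, and $I\Phi=0$ unless $|a|\lesssim h$. So $\|\mathcal Kg_h\|_t\lesssim h^{m+1/t}$.

(b) On the hyperplane, $|\omega_1|$ times the surface measure equals $dz'$. So $|\omega_1I\Phi|\lesssim h^{m-1}$ and $\|\mathcal Kg_h\|_\infty\lesssim h^{d-1}$.

(c) On the hyperplane, $z=a\omega+v$ with $v\perp\omega$, and $|z|^2=a^2+|v|^2$. The Fourier transform of $e^{i|v|^2/h}$ has constant modulus $Ch^{(m-1)/2}$. The restrictions of $\chi$ to hyperplanes have Fourier transforms which are uniformly bounded in $\mathrm L^1$. So $|I\Phi|\lesssim h^{(m-1)/2}$ and $\|\mathcal Kg_h\|_\infty\lesssim h^{d/2}$.

(d) On the hyperplane, the phase $z_1/h$ is affine with a gradient of length $|\omega'|/h$. Integration by parts gives $|I\Phi|\lesssim(1+|\omega'|/h)^{-d}$. So $\|\mathcal Kg_h\|_t\lesssim h^{1+(m-1)/t}$.

(e) Here $\Phi=h^d\partial_1^d\Psi$ with $\Psi=\chi(z_1/h)\chi(z')$. For any vector $v$ we have $I\partial_v=(\omega\cdot v)\partial_aI$. Taking $v=(0,\omega')/|\omega'|$ gives
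$$I\Phi=(h\omega_1/|\omega'|)^d\,I\partial_v^d\Psi.$$
Both $\Phi$ and $\partial_v^d\Psi$ are bounded, so $|I\Phi|\lesssim(1+|\omega'|/h)^{-d}$. Also $I\Phi=0$ unless $|a|\lesssim h+|\omega'|$. Since $dt>m$, integration gives $\|\mathcal Kg_h\|_t\lesssim h^{1+m/t}$. □

### 6.3 The lower bound

It is enough to consider large $\Lambda$. Let $S_\Lambda$ be a smoothed projection on the polynomials of degree at most $\Lambda$ which reproduces those of degree at most $\Lambda/2$. It is uniformly bounded on every $\mathrm L^u$ and commutes with $\mathcal K$. By Jackson's inequality, $\|g_h-S_\Lambda g_h\|_p\lesssim(\Lambda h)^{-2}h^{c/p}$.

Take $h=C/\Lambda$ with $C$ large, and $P=\mathcal KS_\Lambda g_h$. Since $\|g_h^-\|_p\ge\|g_h\|_p/2$,
$$\|\mathcal K^{-1}P\|_p=\|S_\Lambda g_h^-\|_p\gtrsim h^{c/p},\qquad\|P\|_t\lesssim h^{\kappa_t(c)}.$$
We conclude by maximizing over $c\in\mathcal C_t$. □

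## 7 Proof of Theorem 3

Fix a smooth density $f_0$, supported in $\{b_d>0\}$ and bounded below on a neighborhood of $\Omega$. The construction can be rotated into any other hemisphere. Take $M\ge2\|f_0\|_{B^s_{r,q}}$. Below, $\delta$ and $h_0$ are small constants.

Let $g$ have integral zero and support in $\Omega$. If $\mathcal Kg(x)\ne0$, then $x^\perp$ meets $\Omega$, so each side of $x^\perp$ carries a fixed share of the mass of $f_0$. Thus
$$1-|\mathcal Kf_0(x)|\gtrsim1\quad\text{whenever }\mathcal Kg(x)\ne0. \tag{10}$$

### 7.1 The misspecification term

For $c\in\mathcal C_t$, let
$$f_1=f_0+\delta h^{s-c/r}g_h,\qquad h=h_0\,\varepsilon^{1/(s-c/r+\kappa_t(c))}.$$
By Lemma 11, (4) and $s>m/r$, we have $f_1\in\mathcal F$ and $\|\mathcal Kf_1-\mathcal Kf_0\|_t\le C\delta\varepsilon\le\varepsilon$. The law with $R=\mathcal Kf_1$ therefore belongs to both $\mathcal P_t(f_0,\varepsilon)$ and $\mathcal P_t(f_1,\varepsilon)$. Every estimator has risk at least $\|f_1-f_0\|_p/2\gtrsim\varepsilon^{\mu_t(c)}$.

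### 7.2 The sampling term

The hypotheses used in [13] are close to the uniform density and do not belong to $\mathcal F$, so we give a proof. Take $K\simeq h^{-m}$ disjoint caps of radius $h$ in $\Omega$. On the $k$th cap take a bump $\chi_k$, obtained by rescaling a fixed smooth radial profile, and set $\varphi_k=h^{2d}\Delta^d\chi_k$. Then $\int\varphi_k\,d\sigma=0$ and $\|\varphi_k\|_u\simeq h^{m/u}$.

For $S\subset\{1,\dots,K\}$, let $g_S=\sum_{k\in S}\varphi_k$ and $f_S=f_0+Ag_S$. By (4), $\|g_S\|_{B^s_{r,q}}\lesssim h^{-s}(|S|h^m)^{1/r}$. Moreover,
$$\|\mathcal Kg_S\|_2\lesssim\|g_S\|_{\mathrm H^{-d/2}}\le\|g_S\|_2^{3/4}\|g_S\|_{\mathrm H^{-2d}}^{1/4}\lesssim h^{d/2}(|S|h^m)^{1/2}.$$
By (10), the Kullback–Leibler divergence of the sample under $f_S$ from the sample under $f_0$ is $\lesssim nA^2|S|h^{2d-1}$. We apply Fano's lemma [27] twice.

First take $A=\delta h^s$ and $h=h_0n^{-1/(2s+2d-1)}$. The Varshamov–Gilbert bound gives $2^{K/8}$ sets whose symmetric differences have size at least $K/8$. The divergences are $\lesssim\delta^2K$ and the $\mathrm L^p$ distances are $\gtrsim A$. This gives the first term of $\rho_n$.

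Then take the $K$ singletons, with $A=\delta h^{s-m/r}$ and $h=h_0(\log n/n)^{1/(2(s-m/r)+2d-1)}$. The divergences are $\lesssim\delta^2\log K$ and the distances are $\gtrsim Ah^{m/p}$. This gives the second term. □

## 8 Proofs of Theorems 5 and 6 and of their consequences

### 8.1 Proof of Lemma 4

We drop the index $j$. Let $\hat v=y-\hat\theta$ and $v=y-\theta$. Since $\hat v$ is the projection of $y$ on $\mathcal N$, it maximizes $\langle\hat\theta,\cdot\rangle$ over $\mathcal N$.

For $a>0$, let $z^a=\operatorname{sign}(\hat\theta)\mathbf 1_{|\hat\theta|>a}$, and let $k_a$ be its number of nonzero entries. Then $\hat\theta=\int_0^\infty z^a\,da$, and $\langle z^a,\cdot\rangle\le k_aW(k_a)$ on $\mathcal N$.

Consider the vector which has the signs of $\hat\theta$, and modulus $w_k$ at the position of the $k$th largest $|\hat\theta_\xi|$. It belongs to $\mathcal N$ and attains this bound for every $a$. By maximality, $\langle z^a,\hat v\rangle=k_aW(k_a)$ for almost every $a$. For such $a$, we have $\langle z^a,\theta-\hat\theta\rangle=\langle z^a,\hat v-v\rangle\ge0$, and so
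$$\sum_\xi(|\hat\theta_\xi|-a)_+=\langle z^a,\hat\theta\rangle-ak_a\le\langle z^a,\theta\rangle-ak_a\le\sum_\xi(|\theta_\xi|-a)_+.$$
By continuity, the inequality between the outer terms holds for all $a\ge0$. Since
$$k\theta^{**}(k)=\min_{a\ge0}\Big\{ka+\sum_\xi(|\theta_\xi|-a)_+\Big\},$$
we obtain $\hat\theta^{**}\le\theta^{**}$, and hence $(\hat\theta-\theta)^{**}\le2\theta^{**}$. Finally, $\hat\theta-\theta=v-\hat v\in2\mathcal N$. □

### 8.2 Concentration and proof of Theorem 5

Write $y_j=\theta_j+T_j\mathcal E+\zeta_j$, where $\mathcal E=R-\mathcal Kf$ and $\zeta_j$ is centered. By (5) and (8), $(T_j\mathcal E)^{**}$ is at most the second term of (6) when $\gamma$ is large. Let $B_j$ be the event that $\zeta_j^{**}(k)$ exceeds the first term of (6) for some $k$.

Fix $j\le J$ and $k$, and put $L=\log(eN_j/k)$. Let $\omega\in\{0,\pm1\}^{\Xi_j}$ have $k$ nonzero entries. By the adjoint of (9) and by (7),
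$$\Big\|\sum_\xi\omega_\xi G_{j,\xi}\Big\|_2\lesssim2^{j(d-1/2)}\sqrt k,\qquad\Big\|\sum_\xi\omega_\xi G_{j,\xi}\Big\|_\infty\lesssim2^{jd}k.$$
For $H\ge3$, Bernstein's inequality shows that, outside an event of probability $e^{-HkL}$,
$$\langle\omega,\zeta_j\rangle\lesssim\tau_jk\sqrt{HL}+\frac{2^{jd}Hk^2L}n\lesssim H\tau_jk\sqrt L.$$
In the last step we used $k\sqrt L\le N_j$ and $2^{j/2}N_j/\sqrt n\simeq\tau_j\le1$.

There are at most $e^{2kL}$ such vectors $\omega$, and $kL\ge\log(eN_j)$. A union bound over $\omega$ and $k$ gives $\mathbb P(B_j)\le N_j^{3-H}$ as soon as $\gamma\ge CH$. We also have $\mathbb E\|\zeta_j\|_{\ell^2}^2\lesssim N_j\tau_j^2$. By the Cauchy–Schwarz inequality, we can therefore choose $H$, depending only on $d$, so that
$$\sum_{j=1}^J2^{jd}N_j\,\mathbb E\big[\|\zeta_j\|_{\ell^2}\mathbf 1_{B_j}\big]\lesssim n^{-1/2}. \tag{11}$$

Outside $B_j$, Lemma 4 applies with $\theta=\theta_j$. On $B_j$, it applies to the noiseless input $y_j-\zeta_j$, and the map $y_j\mapsto\hat\theta_j$ is 1-Lipschitz in $\ell^2$. In both cases,
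$$|\hat\theta_j-\theta_j|_p\le2|\theta_j^{**}\wedge W_j|_p+\|\zeta_j\|_{\ell^2}\mathbf 1_{B_j}.$$
Recall that $f=2(f^-)_+$ and that the positive part is 1-Lipschitz. Theorem 5 follows from (3) and (11). □

### 8.3 Summation over scales and ranks

**Lemma 12** *Let $\kappa$ be either $\kappa_t$ or the constant $d-1/2$. Let $\mu(c)=(s-c/r+c/p)/(s-c/r+\kappa(c))$, and let $\mu_*$ be its minimum on $[0,m]$. For $0<\varepsilon\le1$, $j\ge1$ and $0\le l\le mj$, set*
$$U_{j,l}=2^{-l/p}\big(2^{-js+l/r}\wedge\varepsilon2^{j\kappa(l/j)}\big).$$
*Then $\sum_{j,l}U_{j,l}\lesssim\varepsilon^{\mu_*}\log(e/\varepsilon)$. If the minimizer $c_*$ is unique, then*
$$\sum_{j,l}(1+|l-c_*j|)\,U_{j,l}\lesssim\varepsilon^{\mu_*}.$$

**Proof.** Let $D_{j,l}=js-l/r+j\kappa(l/j)$, which is of order $j$. Note that $0<\mu_*\le\mu(0)<1$. With $x=\varepsilon2^{D_{j,l}}$,
$$U_{j,l}=\varepsilon^{\mu_*}\,2^{-(\mu(l/j)-\mu_*)D_{j,l}}\,\big(x^{-\mu_*}\wedge x^{1-\mu_*}\big).$$
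For fixed $l$, $D_{j,l}$ increases by at least $s$ when $j$ increases by one. So the last factor has a bounded sum over $j$. Since $D_{j,l}\gtrsim l$, that sum decreases geometrically in $l$ for $l\ge C\log(e/\varepsilon)$. This proves the first bound.

On each interval where $\kappa$ is affine, $\mu(\cdot)$ is a ratio of affine functions. It is thus either constant or has a nonvanishing derivative. If $c_*$ is unique, it follows that $\mu(c)-\mu_*\gtrsim|c-c_*|$. We also have $|D_{j,l}-jD_*|\lesssim|l-c_*j|$, where $D_*=s-c_*/r+\kappa(c_*)$. Hence, for some $\delta>0$,
$$U_{j,l}\le\varepsilon^{\mu_*}\,2^{-\delta|l-c_*j|-\delta|jD_*-\log_2(1/\varepsilon)|}.$$
The second bound follows. □

**Proof of Theorem 6.** By (5), $\theta_j^{**}(k)\lesssim2^{-js}(N_j/k)^{1/r}\lesssim1$. For $j>J$ we have $W_j\ge1$. Both sums in Theorem 5 are therefore controlled by $\sum_{j\ge1}|\theta_j^{**}\wedge W_j|_p$.

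Group the ranks with $N_j/k\simeq2^l$, for $0\le l\le mj$. They form a proportion $\lesssim2^{-l}$ of all ranks. Up to a constant, $|\theta_j^{**}\wedge W_j|_p$ is then at most the $\ell^p$ norm in $l$ of
$$2^{-l/p}\big(2^{-js+l/r}\wedge\varepsilon2^{j\kappa_t(l/j)}\big)+2^{-l/p}\big(2^{-js+l/r}\wedge\tau_j\sqrt{1+l}\big). \tag{12}$$

If $p=\infty$, both terms are largest at $l=mj$. Summing over $j$ gives a bound of order $\varepsilon^{\mu_t(m)}+\rho_n$, which is enough.

If $p<\infty$, we bound the $\ell^p$ norm by the sum. The function $\mu_t$ is monotone between consecutive points of $\mathcal C_t$. By Lemma 12, the first term of (12) thus contributes $\lesssim\varepsilon^\mu\ell'_\varepsilon$.

For the second term, take $\kappa=d-1/2$. If the only minimizer is $0$, we use the second bound of Lemma 12 with $n^{-1/2}$ in place of $\varepsilon$. Its weight absorbs $\sqrt{1+l}$. Otherwise $m$ is a minimizer. For $l\ge C\log n$ we have $\tau_j\ge1$, so the minimum in this term is its first argument. We may thus replace $\sqrt{1+l}$ by $C\sqrt{\log n}$ throughout, and use Lemma 12 with $\sqrt{\log n/n}$ in place of $\varepsilon$. In both cases the contribution is $\lesssim\rho_n\ell_n$. Finally, $n^{-1/2}\le\rho_n$. □

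For the statement following Theorem 6, let $f,f'\in\mathcal F$. The coefficients of $(f-f')^-$ are $T_j\mathcal K(f-f')$. By (5) and (8), they are controlled by the first term of (12) alone. The lower bound is given by Section 7.1.

### 8.4 Proof of Corollary 7

Under (M), (1) holds with $t=\infty$ and $2\varepsilon$. Under (O), the replacements add to $y_j$ the image by $T_j$ of a signed measure of total variation $\lesssim\varepsilon$. This measure may depend on the data. However, Section 8.2 only uses the bound (8) for it, and this bound holds for every realization. The upper bounds follow.

For the lower bounds, Section 7.2 needs no corruption. In Section 7.1, put $\mathcal E=\mathcal K(f_1-f_0)$ and draw a sample under $f_0$. Flip $Y_i$ with probability
$$\frac{(-Y_i\mathcal E(X_i))_+}{1+Y_i\mathcal Kf_0(X_i)}.$$
The result is a sample under $f_1$. By (10), the flip probability is $\lesssim|\mathcal E(X_i)|$.

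For $t=\infty$ and $\delta$ small, this is allowed under (M). For $t=1$ and $\delta$ small, the expected number of flips is at most $\varepsilon n/4$. Let the adversary perform the flips only if there are at most $\varepsilon n$ of them. The resulting law is within $1/4$ in total variation of the law under $f_1$. The two-point bound [27] gives a risk $\gtrsim\|f_1-f_0\|_p$. □

### 8.5 Proof of Proposition 8

(i) On $\mathcal F$ we have $\theta_j^{**}(k)\le CM2^{-js}(N_j/k)^{1/r}$ for all $k$. At level $j$, use in (6) the smallest value $\hat\varepsilon_j\ge0$ for which $\hat\theta_j$ satisfies the same bound.

The coefficient of $\varepsilon$ in (6) lies between $1$ and $\gamma2^{jd}N_j$. So $y_j-\theta_j$ belongs to the set $\mathcal N_j$ built with the value $\varepsilon+\|\zeta_j\|_{\ell^2}\mathbf 1_{B_j}$. By Lemma 4, $\hat\varepsilon_j$ is at most this value. Therefore
$$(\hat\theta_j-\theta_j)^{**}(k)\lesssim\big(2^{-js}(N_j/k)^{1/r}\big)\wedge W_j(k)+2^{jd}N_j\|\zeta_j\|_{\ell^2}\mathbf 1_{B_j}.$$
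We conclude by (11) and Section 8.3.

(ii) Let $f_1=f_0+\delta g_h$, where $g_h$ is given by Lemma 11 with $c=0$. Choose $h$ so small that $\|\mathcal K(f_1-f_0)\|_t\le\varepsilon$. The law with $R=\mathcal Kf_1$ belongs to $\mathcal P_t(f_0,\varepsilon)$. Under this law $\tilde f_n$ converges to $f_1$ in probability, while $\|f_1-f_0\|_p\gtrsim\delta$. □

## 9 Proof of Theorem 9

### 9.1 The upper bound

We split the sample into two halves. All the estimates below hold with probability as close to one as we wish, at the price of larger constants.

*The case $\alpha\le d/2$.* We first estimate under the null and then test the fit, as in [2]. The set $\{\operatorname{sign}\langle\cdot,b\rangle:b\in\mathbb S^{d-1}\}$ can be covered by $O(\delta^{-2m})$ balls of radius $\delta$ in $\mathrm L^2$. If a bounded class has covering numbers $O(\delta^{-V})$, its closed convex hull has entropy $O(\delta^{-2V/(V+2)})$ [29, Theorem 2.6.9]. So $\mathcal M$ has entropy $O(\delta^{-2m/d})$.

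Under $H_0$, least squares over a $\delta$-net of $\mathcal M$ has squared error $\lesssim\delta^2+\delta^{-2m/d}/n$. With $\delta=\delta_n=n^{-d/(4d-2)}$, the first half of the sample gives $\hat R\in\mathcal M$ with $\|\hat R-R\|_2\lesssim\delta_n$ under $H_0$.

Let $(\phi_l)$ be an orthonormal basis, in $\mathrm L^2(f_X)$, of the span of $\hat R$ and the odd harmonics of degree at most $\Lambda$. Let $D$ be the norm of the projection of $R-\hat R$ on this span. Over the pairs $i\ne i'$ of the second half, average
$$(Y_i-\hat R(X_i))(Y_{i'}-\hat R(X_{i'}))\sum_l\phi_l(X_i)\phi_l(X_{i'}).$$
Given the first half, this U-statistic has mean $D^2$ and variance $\lesssim\Lambda^m/n^2+D^2/n$.

Under $H_0$, $D\lesssim\delta_n$. Under $H_1$, $R-\hat R$ has norm $\gtrsim\rho$ and lies within $O(\Lambda^{-\alpha})$ of the span. Take $\Lambda=n^{2/(4\alpha+m)}$. By Chebyshev's inequality, the statistic separates the hypotheses once $\rho\ge C(\delta_n+\Lambda^{-\alpha})$. This quantity is of order $\pi_n$.

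*The case $\alpha\ge d/2$.* Under $H_1$, the usual projection estimator on odd harmonics, computed from the first half, satisfies $\|\hat R-R\|_2\lesssim\pi_n$. We accept $H_0$ if $\hat R\in\mathcal M$. Otherwise, let $\phi$ be the unit vector in the direction of $\hat R-\operatorname{Proj}_{\mathcal M}\hat R$. The quantity
$$\langle R,\phi\rangle-\sup_{R'\in\mathcal M}\langle R',\phi\rangle$$
is at most $0$ under $H_0$, and at least $\rho-2\|\hat R-R\|_2$ under $H_1$. The second half of the sample estimates it with an error $O(n^{-1/2})$. This separates the hypotheses once $\rho\ge C\pi_n$.

### 9.2 The lower bound for $\alpha\le d/4$

Take the functions $\varphi_k$ of Section 7.2 and independent random signs $\omega_k$. Set
$$\Phi=\sum_k\omega_k\varphi_k^-,\qquad R=\delta h^\alpha\Phi,\qquad h=n^{-2/(4\alpha+m)}.$$
Then $\|\Phi\|_2\simeq1$ and $\|R\|_{\mathrm H^\alpha}\lesssim\delta$.

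For each $b$, $\mathcal K\Phi(b)$ is a sum of $O(h^{1-m})$ independent centered terms of size $O(h^m)$. Since $\Phi$ is bounded, $\mathcal K\Phi$ has a bounded Lipschitz constant. Hoeffding's inequality on a net gives $\|\mathcal K\Phi\|_\infty\lesssim h^{d/2}\sqrt{\log(1/h)}=o(h^\alpha)$ with probability tending to one. For every probability measure $Q$, we have $\langle\mathcal KQ,\Phi\rangle\le\|\mathcal K\Phi\|_\infty$. Hence $\operatorname{dist}(R,\mathcal M)\gtrsim\delta h^\alpha$ on that event.

The function $0$ belongs to $\mathcal M$. Under the corresponding law, the likelihood ratio of the mixture over $\omega$ has second moment at most
$$\cosh(Cn\delta^2h^{2\alpha+m})^K\le\exp(C'\delta^4n^2h^{4\alpha+m})=\exp(C'\delta^4).$$
For small $\delta$, this gives $\rho_n^*\gtrsim h^\alpha=\pi_n$.

### 9.3 The lower bound for $\alpha>d/4$

Sobolev balls are nested, so it is enough to treat $\alpha\ge d/2$. We use two facts about an odd function $g$.

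- If $\|g\|_1\le1$, then $\mathcal Kg\in\mathcal M$. Indeed, $g$ is the odd part of the density $g+|g|+(1-\|g\|_1)/\sigma(\mathbb S^{d-1})$.
- If $\phi$ is smooth and odd with $|\phi|\le1$, then $\langle\mathcal KQ,\mathcal K^{-1}\phi\rangle=\int\phi\,dQ\le1$ for every $Q$. Hence
$$\operatorname{dist}(\mathcal Kg,\mathcal M)\ge\frac{\langle g,\phi\rangle-1}{\|\mathcal K^{-1}\phi\|_2}. \tag{13}$$

Let $f_*$ be a smooth density which gives equal masses to small caps around the $d+1$ vertices of a regular simplex. Every hemisphere contains one of these caps, so $\|\mathcal Kf_*\|_\infty<1$. Choose one more cap, in such a way that all the caps and their antipodes have disjoint closures.

In this last cap, take $K\simeq h^{-m}$ disjoint caps of radius $h$. In the $k$th one, let $\varphi_k$ now be the difference of two congruent nonnegative bumps, of height one and radius $\simeq h$. We require their supports to be at distance $\gtrsim h$ from each other and from the boundary of the cap. We take all the $\varphi_k$ congruent. Set
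$$h=n^{-1/(2\alpha+m)},\qquad A=\delta h^{\alpha-d/2},\qquad B=AK\|\varphi_1\|_1\simeq A,\qquad L=\lceil\log n\rceil.$$

We use the moment matching method of [22]. By [5, Lemma 1] and Bernstein's theorem on the polynomial approximation of $|u|$, there are laws $\Pi_0,\Pi_1$ on $[-1,1]$ with the same first $L$ moments and with the following property. Their absolute first moments $a_0,a_1$ satisfy $a_1-a_0\ge3c_1/L$, for a universal $c_1>0$. For $\vartheta\in[-1,1]^K$, define
$$F_\vartheta=\big(1-B(a_0+c_1/L)\big)f_*+A\sum_k\vartheta_k\varphi_k,\qquad R_\vartheta=\mathcal KF_\vartheta.$$
Then $\|R_\vartheta\|_{\mathrm H^\alpha}\lesssim\|F_\vartheta\|_{\mathrm H^{\alpha-d/2}}\lesssim1$. For small $\delta$, $|R_\vartheta|$ is bounded away from $1$. Moreover,
$$\|F_\vartheta^-\|_1=\|F_\vartheta\|_1=1+B\Big(\frac1K\sum_k|\vartheta_k|-a_0-\frac{c_1}L\Big).$$
Since $K^{-1/2}=o(1/L)$, with probability tending to one this norm is at most $1$ under $\Pi_0^{\otimes K}$, and at least $1+c_1B/L$ under $\Pi_1^{\otimes K}$.

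In the first case $R_\vartheta\in\mathcal M$. In the second, choose an odd $\phi$ with $|\phi|\le1$ which equals $\operatorname{sign}F_\vartheta$ wherever $F_\vartheta\ne0$, and whose derivatives of order $l$ are $O(h^{-l})$. Then $\|\mathcal K^{-1}\phi\|_2\lesssim h^{-d/2}$, and (13) gives
$$\operatorname{dist}(R_\vartheta,\mathcal M)\gtrsim h^\alpha/L\simeq\pi_n/\log n.$$

It remains to compare the two mixtures. We change the prior of one coordinate $\vartheta_k$ at a time, with the other coordinates fixed. Relative to $\vartheta_k=0$, one observation has density $1+\vartheta_kS$, where $S$ is centered and $|S|\lesssim A|\mathcal K\varphi_k(X)|$. The function $\mathcal K\varphi_k$ is $O(h^m)$ and is supported in a band of measure $O(h)$. Thus $n\mathbb ES^2\lesssim nA^2h^{2m+1}=\delta^2$, and $n\mathbb ES^2\le1$ for small $\delta$. By orthogonality of the products of distinct $S_i$,
$$\mathbb E\Big(\int\prod_{i=1}^n(1+uS_i)\,d(\Pi_1-\Pi_0)(u)\Big)^2\le4\sum_{l>L}\binom nl(\mathbb ES^2)^l\le\frac4{L!}.$$
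The total variation distance between the two mixtures is therefore at most $K/\sqrt{L!}$, which tends to zero. This proves $\rho_n^*\gtrsim\pi_n/\log n$. □
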